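# Fundamental Limits of Closed-Loop Mode Diagnosis for Switched Affine Systems with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the estimated mode of a switched system selects the controller, a diagnosis error changes both the stability of the loop and the data available to correct the error. We determine the smallest worst-case fraction of time during which a causal diagnosis rule is wrong, as the dwell time $\tau$ grows. We assume known modes, a known constant reference, a known dwell time, Gaussian noise satisfying the usual rank condition of Kalman filtering, and one stabilizing static output-feedback gain per mode. Mismatched loops may be unstable. The optimal fraction always has one of the orders
$$\frac{\log\log\tau}{\tau},\qquad \frac{(\log\tau)^{1/m}}{\tau}\quad(m=1,2,\dots),\qquad \frac1{\sqrt\tau},\qquad 1,$$
and all of them occur. Finite algebraic tests decide the case, and in the first two cases we find the exact leading constant. One filter per mode and a threshold rule attain the optimal order and come arbitrarily close to that constant. The same rule keeps the loop stable for every noise realization, with an offset of order $\sqrt{\log\tau}$. If some mismatched loop is exponentially unstable, no rule with polynomially small error can have a smaller order of offset.

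## 1. Introduction

A switched plant is often controlled by estimating its active mode and applying the gain designed for that mode. Under noise, the estimate lags behind each transition by a random time, and it sometimes moves when the plant has not. During both kinds of error the plant runs with a wrong gain.

Dong, Kolarijani and Mohajerin Esfahani [1] proposed a bank of filters and a threshold rule for this loop. Their certificate bounds the probability that the matched residual exceeds its threshold at a given time, while the mode and its estimate stay fixed. They left the effect of the random delay on stability as an open direction. We study their loop over an infinite sequence of transitions and ask two questions. How often must any diagnosis rule be wrong? Can this limit be reached with a stable loop?

### 1.1. Literature review

*Supervisory control:* Searching through a finite list of controllers goes back at least to Fu and Barmish [2], and supervision by a bank of estimators was developed by Morse [3]. Battistelli [4] proved input-to-state stability for slowly switching plants with a hidden mode, under a mode observability condition. Sun and Jadbabaie [5] give finite-time guarantees for finding the controller that matches a fixed, partially observed plant. These works do not determine the optimal frequency of misdiagnosis under persistent switching.

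*Change detection:* The closest result to ours is that of Khasminskii and Zeitouni [6]. For a hidden Markov chain with transition rates of order $1/\tau$, the optimal error probability is asymptotically $(\log\tau)/\tau$ times a weighted sum of inverse Kullback–Leibler divergences. There the estimate has no effect on the observations. For a single change, Lai [7] established information bounds for dependent data. Liang, Tartakovsky and Veeravalli [8] allow information to grow nonlinearly in time, including an exponentially growing mean. The principle that the delay is the inverse of the information growth function comes from this literature.

*Detection under feedback:* Madhusudanarao and Singh [9] prove logarithmic upper bounds on delay and regret for scalar autoregressive plants with unknown, changing coefficients and bounded noise. They allow changes that destabilize the old loop. Nguyen and Zhu [10] show that good regulation can suppress the evidence of a mode change. In switching bandits, changes that the current action cannot reveal force a square-root regret [11].

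### 1.2. Main contributions

All results are for the model of Section 2, under Assumption 2.1.

- **Classification of the optimal rate.** Theorem 3.2 gives the order of the minimax misdiagnosis rate for every such system, with no distinguishability assumption. If every transition is visible under the gain in use, the rate is asymptotically a maximum cycle mean of explicit delays, divided by $\tau$. The orders of these delays are set by the spectral radii and Jordan blocks of the mismatched loops and by the reference.
- **Optimal diagnosis with a stable loop.** Theorem 3.4 gives a recursive rule that has the optimal order, approaches the exact constant, and satisfies a pathwise stability bound. The dwell time needed for stability does not depend on the detection threshold. For this rule, this answers the stability question raised in [1].
- **Necessity of overshoot.** Proposition 3.5 shows that the offset in the stability bound has the optimal order whenever a mismatched loop is exponentially unstable.

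Section 2 formulates the problems, Section 3 states the results and Section 4 proves them. Section 5 gives examples and Section 6 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius and $\mathfrak q$ for the forward shift. A matrix is Schur if its spectral radius is less than one. The response of a transfer function $\Psi$ to a signal $g$ is $\Psi[g]$. Time intervals are sets of integers. The letters $c,C$ denote positive constants that do not depend on $\tau$ and may change from line to line. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $c\le f/g\le C$ for large arguments. Boundedness in probability is denoted by $O_P$.

## 2. Model Description and Problem Statement

### 2.1. Model description

As in [1], consider $n\ge2$ modes and the loop
$$
\begin{aligned}
x_{t+1}&=A_{\sigma_t}x_t+B_{\sigma_t}u_t+E_{\sigma_t}d+W_{\sigma_t}\omega_t,\\
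y_t&=C_{\sigma_t}x_t+D_{\sigma_t}\omega_t,\qquad u_t=K_{\hat\sigma_t}y_t ,
\end{aligned}\tag{2.1}
$$
with $x_t\in\mathbb R^{n_x}$ and $y_t\in\mathbb R^{n_y}$. The matrices and the constant vector $d$ are known, $x_0$ is deterministic, and the $\omega_t$ are independent $N(0,I)$ vectors. The closed-loop matrix of gain $i$ and mode $j$ is
$$A_{ij}=A_j+B_jK_iC_j .$$

**Assumption 2.1.** For every mode $j$:

(a) $A_{jj}$ is Schur;

(b) $D_j$ has full row rank, and so does $\begin{bmatrix}A_j-zI&W_j\\ C_j&D_j\end{bmatrix}$ for all $|z|\ge1$.

Condition (b) holds if the process and measurement noises have a nonsingular joint covariance. It also holds if $W_j=0$, $A_j$ is Schur and $D_j$ has full row rank, as in the numerical example of [1].

A *diagnosis rule* $\pi$ chooses $\hat\sigma_t$ as a measurable function of $y_0,\dots,y_{t-1}$ and of independent random numbers $U_0,\dots,U_t$. Let $\mathcal F_t$ be generated by $(\omega_s,U_s)_{s<t}$. A *mismatch* is a time at which $\hat\sigma_t\ne\sigma_t$.

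### 2.2. Problem statements

For an integer $\tau\ge2$, let $\Sigma_\tau$ be the set of deterministic switching signals whose maximal intervals of constancy have length at least $\tau$. Define
$$
\mathcal E(\pi,\tau)=\sup_{\sigma\in\Sigma_\tau}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbf P(\hat\sigma_t\ne\sigma_t),
\qquad \mathcal E(\tau)=\inf_\pi\mathcal E(\pi,\tau).
$$
This criterion counts detection delays, false alarms and wrong isolations together. The rule may depend on $\tau$.

**Problem 1** (Optimal misdiagnosis rate). Determine $\mathcal E(\tau)$ as $\tau\to\infty$.

**Problem 2** (Stability under random delay). Attain this rate with a stable loop, and determine how large the state must become.

## 3. Main Result

### 3.1. Bank of filters and delay functions

By Assumption 2.1(a), $(C_j,A_j)$ is detectable. Together with (b), this gives a solution $P_j\succeq0$ of
$$
P_j=A_jP_jA_j^\top+W_jW_j^\top-L_jS_jL_j^\top,
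$$
$$
S_j=C_jP_jC_j^\top+D_jD_j^\top,\qquad L_j=(A_jP_jC_j^\top+W_jD_j^\top)S_j^{-1},
$$
for which $F_j=A_j-L_jC_j$ is Schur [12, Appendix E]. We run the $n$ steady-state Kalman filters
$$
\hat x^j_{t+1}=F_j\hat x^j_t+B_ju_t+L_jy_t+E_jd,\qquad \hat x^j_0=0,\tag{3.1}
$$
and never reset them. Their residuals and losses are
$$
r^j_t=y_t-C_j\hat x^j_t,\qquad \ell^j_t=\tfrac12(r^j_t)^\top S_j^{-1}r^j_t+\tfrac12\log\det S_j .
$$
Write $X_t=(x_t,\hat x^1_t,\dots,\hat x^n_t)$. Put $G_{ij}=L_j+B_jK_i$, so that $A_{ij}=F_j+G_{ij}C_j$, and define
$$
H_{ij}(z)=I+C_j(zI-A_{ij})^{-1}G_{ij}=\big(I-C_j(zI-F_j)^{-1}G_{ij}\big)^{-1}.
$$

**Definition 3.1.** The gain $K_a$ *separates* modes $j$ and $k$ if
$$
\big(S_j,\ C_j(I-F_j)^{-1}E_jd,\ H_{aj}\big)\ne\big(S_k,\ C_k(I-F_k)^{-1}E_kd,\ H_{ak}\big).
$$
A transition $i\to j$, with $i\neq j$, is *visible* if $K_i$ separates $i$ and $j$.

This is a finite test, because $H_{aj}=H_{ak}$ exactly when $C_jF_j^lG_{aj}=C_kF_k^lG_{ak}$ for all $l<2n_x$. We show in Section 4.1 that $i\to j$ is visible whenever $\rho(A_{ij})\ge1$.

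For a visible transition $i\to j$, let
$$
\Psi=S_i^{-1/2}H_{ii}^{-1}H_{ij}S_j^{1/2},\qquad
\phi(z)=S_i^{-1/2}\big[H_{ii}^{-1}C_j(zI-A_{ij})^{-1}E_j-C_i(zI-F_i)^{-1}E_i\big]d .
$$
Its *delay function* is
$$
T_{ij}(h)=\begin{cases}\dfrac{\log h}{2\log\rho(A_{ij})},&\rho(A_{ij})>1,\\[3mm]
\mathbf E[Z^{-1/m}]\,h^{1/m},&\rho(A_{ij})\le1,\end{cases}\tag{3.2}
$$
where $m=m_{ij}$ and $Z=Z_{ij}$ are as follows.

If $\rho(A_{ij})<1$, then $m=1$ and $Z$ is the Kullback–Leibler rate
$$
Z=\tfrac12\Big(\|\Psi\|_{\mathcal H_2}^2+|\phi(1)|^2-n_y+\log\frac{\det S_i}{\det S_j}\Big).
$$
If $\rho(A_{ij})=1$, let $p$ be the size of the largest Jordan block of $A_{ij}$ on the unit circle, and let $\phi_*=\lim_{z\to1}(z-1)^p\phi(z)$.

- If $\phi_*\ne0$, then $m=2p+1$ and $Z=|\phi_*|^2/\big(2m\,(p!)^2\big)$.
- If $\phi_*=0$, then $m=2p$ and
$$
Z=\frac12\sum_\zeta\int_0^1\Big|\Psi_\zeta\int_0^u\frac{(u-s)^{p-1}}{(p-1)!}\,d\mathcal B_\zeta(s)\Big|^2du,\qquad
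\Psi_\zeta=\lim_{z\to\zeta}(1-\zeta/z)^p\Psi(z).\tag{3.3}
$$

The sum runs over the distinct eigenvalues of $A_{ij}$ on the unit circle. The $\mathcal B_\zeta$ are $n_y$-dimensional Brownian motions with $\mathbf E\,\mathcal B_\zeta(1)\mathcal B_\zeta(1)^*=I$. They are real for $\zeta=\pm1$ and circular complex otherwise, and they are independent except that $\mathcal B_{\bar\zeta}=\overline{\mathcal B_\zeta}$. In every case $0<\mathbf E[Z^{-1/m}]<\infty$, as the proof of Lemma 4.3 shows.

### 3.2. The optimal misdiagnosis rate

**Theorem 3.2** (Classification). *Under Assumption 2.1, exactly one of the following cases holds.*

*(i) Every transition is visible. Then*
$$
\mathcal E(\tau)\sim\frac{\Theta(\log\tau)}{\tau},\qquad
\Theta(h)=\max_{i_1\to\dots\to i_k\to i_{k+1}=i_1}\ \frac1k\sum_{l=1}^kT_{i_li_{l+1}}(h),
$$
*where the maximum is over the cycles through $k\ge2$ distinct modes.*

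*(ii) Some transition is not visible, but any two modes are separated by some gain. Then $\mathcal E(\tau)\asymp\tau^{-1/2}$.*

*(iii) Some two modes are separated by no gain. Then $\inf_\tau\mathcal E(\tau)>0$.*

*Proof.* The lower bounds are proved in Section 4.2. The upper bounds follow from Theorem 3.4(b), on letting $\varepsilon\to0$ and $q\to\infty$ in case (i). ∎

**Remark 3.3** (Instability helps diagnosis). Put $\bar T=\max_{i\ne j}T_{ij}$. Two-cycles show that $\bar T/2\le\Theta\le\bar T$ for $h\ge1$. The best order, $(\log\log\tau)/\tau$, therefore occurs exactly when every mismatched loop is exponentially unstable. Otherwise the order in case (i) is $(\log\tau)^{1/m}/\tau$, where $m\le 2n_x+1$ is the smallest $m_{ij}$. No system has a rate strictly between the orders $(\log\tau)/\tau$ and $\tau^{-1/2}$.

### 3.3. Diagnosis rule and performance certificates

Fix $\lambda'<\lambda<1$, both larger than every $\rho(F_i)$ and $\rho(A_{ii})$. Choose an integer $b\ge2n_x+1$ so large that
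$$
\|A_{a_{t-1}i}\cdots A_{a_si}\|\le C(\lambda')^{t-s}\quad\text{whenever } a_l=i \text{ for all } l\notin b\mathbb N.\tag{3.4}
$$
This is possible because each block of $b$ factors contains at most one factor other than $A_{ii}$. Put $\theta_*^2=8\max_i\operatorname{tr}S_i/(1-\lambda^2)$.

The rule $\pi_\tau$ has two parameters: $\varepsilon\in(0,\frac12]$ and a positive integer $q$ coprime to $n$. Let
$$\Gamma=\tau^{1+\varepsilon},\qquad\gamma=1-\tau^{-2/3}.$$
The rule runs consecutive *trials*, whose *candidates* are $1,2,\dots,n,1,2,\dots$. In a trial with candidate $i$, it sets $\hat\sigma_t=i$ except when probing.

1. *Waiting.* Only every $q$-th trial has this phase. If the trial starts at time $s$, put $\theta_t=\lambda^{t-s}\max_k|\hat x^k_s|$. The phase lasts while $\theta_t\ge\theta_*$. During it, the trial ends if $|r^i_t|>\theta_t$.
2. *Testing.* Starting from zero, update
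$$R^k_{t+1}=(1+\gamma R^k_t)\exp(\ell^i_t-\ell^k_t),\qquad k\ne i.\tag{3.5}$$
The trial ends at its $l$-th testing step if $\max_kR^k_{t+1}\ge\min\{16nl^3,\Gamma\}$.
3. *Probing,* used only in case (ii). At a testing time $t\in b\mathbb N$ with $\max_kR^k_t\ge\sqrt\tau$, the rule draws $\hat\sigma_t$ uniformly from all modes.

Recursion (3.5) is a discounted Shiryaev–Roberts statistic [13, 14]. The threshold starts low so that wrong candidates are discarded quickly. The waiting phase protects the correct candidate from large filter transients.

**Theorem 3.4** (Stability and optimality). *Let Assumption 2.1 hold and fix $\varepsilon$ and $q$.*

*(a) There are $\tau_0$, $C$ and $\mu<1$, independent of $\tau$, such that under $\pi_\tau$*
$$
|X_t|\le C\Big(\mu^t|x_0|+\sqrt{\log\tau}+\max_{s<t}\mu^{t-s}|\omega_s|\Big)\tag{3.6}
$$
*for every $\sigma\in\Sigma_{\tau_0}$, every $t$, and every realization of $\omega$ and $U$.*

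*(b) In case (i), with a constant $c_0$ independent of $\varepsilon$ and $q$,*
$$
\limsup_{\tau\to\infty}\frac{\tau\,\mathcal E(\pi_\tau,\tau)}{\Theta(\log\tau)}\le1+2\varepsilon+\frac{c_0}q .
$$
*In case (ii), $\mathcal E(\pi_\tau,\tau)\le C\tau^{-1/2}$.*

*Proof.* See Sections 4.3 and 4.4. ∎

Part (a) does not use the noise distribution. For Gaussian noise it gives $\sup_t\mathbf E|x_t|^2=O(\log\tau)$. The next result shows that this order cannot be improved in general.

**Proposition 3.5** (Unavoidable overshoot). *Let Assumption 2.1 hold, suppose that $\rho(A_{ij})>1$ for some $i,j$, and let $a\in(0,1)$. There is $c>0$ such that, for large $\tau$, every rule with $\mathcal E(\pi,\tau)\le\tau^{-a}$ satisfies*
$$\sup_{\sigma\in\Sigma_\tau}\sup_t\mathbf E|x_t|^2\ge c\log\tau .$$

*Proof.* See Section 4.2. ∎

## 4. Technical Proofs of Main Results

### 4.1. Likelihood ratios in closed loop

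While mode $j$ is active, the error $e_t=x_t-\hat x^j_t$ obeys
$$
e_{t+1}=F_je_t+(W_j-L_jD_j)\omega_t,\qquad r^j_t=C_je_t+D_j\omega_t,\tag{4.1}
$$
whatever gains are applied. Given the past at time $s$, all later outputs, filter states and decisions are functions of $(r^j_t,U_t)_{t\ge s}$. Let $\mathbf Q_j$ denote their law when these $r^j_t$ are replaced by independent $N(0,S_j)$ vectors. For any rule and any finite interval,
$$\frac{d\mathbf Q_j}{d\mathbf Q_k}=\exp\sum_t(\ell^k_t-\ell^j_t).$$

**Lemma 4.1** (Comparison). *Suppose that mode $j$ is active from time $s$ on. Given $\mathcal F_s$, the laws of $(r^j_t,U_t)_{t\ge s}$ under $\mathbf P$ and $\mathbf Q_j$ are equivalent. Every event $\mathcal A$ determined by these variables and $\mathcal F_s$ satisfies*
$$
\mathbf P(\mathcal A\mid\mathcal F_s)\le e^{C(1+|e_s|^2)}\,\mathbf Q_j(\mathcal A\mid\mathcal F_s)^{1/2}.
$$

*Proof.* Drop the index $j$. By (4.1), the sequence $g=S^{-1/2}r$ equals $\mathcal Oe_s+\mathcal T\omega$, where $\mathcal O:\mathbb R^{n_x}\to\ell^2$ and $\mathcal T$ is a stable convolution. If $e_s$ were $N(0,P)$ and independent of $\omega$, then $g$ would be the normalized innovation sequence. Hence $\mathcal OP\mathcal O^*+\mathcal T\mathcal T^*=I$.

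Let $D^+$ be the pseudoinverse of $D$. By Assumption 2.1(b) and the Hautus test, the pair $(A-WD^+C,\,W(I-D^+D))$ is stabilizable. So there is $J$ with $DJ=-C$ and $A+WJ$ Schur. For $v\in\ell^2$ and $e_s=0$, the input $\omega=Je+D^+v$ gives
$$r=v,\qquad e_{t+1}=(A+WJ)e_t+(WD^+-L)v_t .$$
Thus $\mathcal T$ has a bounded right inverse, and $cI\preceq\mathcal T\mathcal T^*\preceq I$.

The law of $g$ therefore differs from white noise only on the finite-dimensional range of $\mathcal O$, where its variances lie in $[c,1]$. The density of $N(a,\varsigma^2)$ relative to $N(0,1)$ has second moment $e^{a^2/(2-\varsigma^2)}/(\varsigma\sqrt{2-\varsigma^2})$. The Cauchy–Schwarz inequality completes the proof. ∎

The next lemma shows that one use of a separating gain yields a fixed amount of information, whatever the rule does next.

**Lemma 4.2** (One informative step). *There is $\kappa>0$ with the following property. Condition on any past and on a decision $\hat\sigma_t$ whose gain separates $j$ and $k$. Then, for any rule, $Y=\exp\sum_{s=t}^{t+b-1}(\ell^k_s-\ell^j_s)$ satisfies*
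$$
\mathbf E_{\mathbf Q_k}\sqrt{1-\alpha+\alpha Y}\le1-\kappa\qquad\text{for all }\alpha\in[\tfrac13,1].
$$

*Proof.* A nonnegative variable $Y'$ of mean one satisfies $(\mathbf E\sqrt{Y'})^2\le1-\frac14(\mathbf E|Y'-1|)^2$. It therefore suffices to bound below the total variation distance between $\mathbf Q_j$ and $\mathbf Q_k$ on the block. If $S_j\ne S_k$, the observation $y_t$ alone does this, uniformly in the two means. Assume that $S_j=S_k=S$.

The predictable difference $\Delta_s=r^k_s-r^j_s$ is the output of
$$
\xi_{s+1}=\bar F\xi_s+\bar G_{\hat\sigma_s}y_s+\bar f,\qquad\Delta_s=\bar C\xi_s,\tag{4.2}
$$
where $\xi=(\hat x^j,\hat x^k)$, $\bar F=\operatorname{diag}(F_j,F_k)$ and $\bar C=[C_j\ \ {-C_k}]$. Here $\bar G_a$ stacks $G_{aj},G_{ak}$, and $\bar f$ stacks $E_jd,E_kd$. Let $\mathcal A$ be the event that $|\Delta_s|\ge\delta$ for some $s\in[t,t+2n_x]$. We claim that $\mathbf Q_j(\mathcal A)\ge\frac12$ for a fixed small $\delta>0$.

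First fix a sequence of gains that begins with $\hat\sigma_t$. The vector $(\Delta_t,\dots,\Delta_{t+2n_x})$ is then affine in $(y_t,\dots,y_{t+2n_x-1})$. The latter is Gaussian, with a nonsingular covariance that depends only on the sequence.

- If the linear part is nonzero, then $\mathcal A$ fails with probability at most $C\delta$.
- If it is zero, then $\bar C\bar F^l\bar G_{\hat\sigma_t}=0$ for $l<2n_x$, so separation forces $\bar C(I-\bar F)^{-1}\bar f\ne0$. The characteristic polynomial $\chi$ of $\bar F$ gives $\chi(\mathfrak q)\Delta_t=\chi(1)\bar C(I-\bar F)^{-1}\bar f\ne0$. Hence $\mathcal A$ is certain for small $\delta$.

The actual trajectory coincides with one of these finitely many trajectories, all driven by the same $r^j$. A union bound proves the claim.

Let $\mathcal A'\subset\mathcal A$ be the event that $\Delta_s^\top S^{-1}r^j_s>0$ at the first $s$ with $|\Delta_s|\ge\delta$. Since $r^j_s=r^k_s-\Delta_s$,
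$$\mathbf Q_j(\mathcal A')=\tfrac12\mathbf Q_j(\mathcal A),\qquad \mathbf Q_k(\mathcal A')\le(\tfrac12-c)\mathbf Q_k(\mathcal A).$$
The total variation distance is therefore at least $c/3$. ∎

The *frozen loop* of a transition $i\to j$ has $\sigma\equiv j$, $\hat\sigma\equiv i$ and an arbitrary deterministic initial state $X_0$. In it, put
$$\Lambda_L=\sum_{t<L}(\ell^i_t-\ell^j_t).$$

**Lemma 4.3** (Growth of evidence). *Fix $\bar x>0$. The statements under $\mathbf P$ hold uniformly for $|X_0|\le\bar x$, and those under $\mathbf Q_j$ hold uniformly for all $X_0$.*

*(a) If $i\to j$ is not visible, then $\sup_L\mathbf P(\Lambda_L>h)\to0$ as $h\to\infty$.*

*(b) If it is visible, then $\mathbf Q_j(\Lambda_L\le h)\le Ce^{h/2-cL}$. Moreover, for a suitable $C$, we have $\mathbf Q_j(\Lambda_L\le h)\le\frac12$ when $L=\lceil CT_{ij}(h)\rceil$ and $h$ is large.*

*(c) If it is visible, there is a positive variable $\Upsilon_{ij}$ of mean one such that, for all but countably many $u>0$,*
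$$\lim_{h\to\infty}\mathbf P\big(\Lambda_{\lceil uT_{ij}(h)\rceil}\le h\big)=\mathbf P(\Upsilon_{ij}>u).$$

*(d) Suppose that $\rho=\rho(A_{ij})>1$. Let $p$ be the largest Jordan block size among the eigenvalues of modulus $\rho$, and put $\varpi_L=L^{p-1}\rho^L$. Then $\Lambda_L=O_P(\varpi_L^2)$ and $\varpi_L/|r^i_{L-1}|=O_P(1)$.*

*Proof.* In (a), $S_i=S_j$, and (4.2) shows that $r^i_t-r^j_t$ is deterministic and decays exponentially. Thus $\sup_L\mathbf E|\Lambda_L|\le C$.

For a visible transition, Lemma 4.2 with $\alpha=1$ gives $\mathbf E_{\mathbf Q_j}e^{-\Lambda_L/2}\le(1-\kappa)^{\lfloor L/b\rfloor}$. This proves the first bound in (b).

For the remaining claims put $g=S_j^{-1/2}r^j$ and $v=S_i^{-1/2}r^i$, and let $\|\cdot\|$ be the $\ell^2$ norm on $[0,L)$. By (3.1),
$$
v=\Psi[g]+\phi[1]+f,\qquad
\Lambda_L=\tfrac12\|v\|^2-\tfrac12\|g\|^2+\tfrac L2\log\frac{\det S_i}{\det S_j}.\tag{4.3}
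$$
Here $f$ is a free response of the system with state $(\hat x^j,\hat x^i)$ and input $g$. Its matrix $\bar A$ is block triangular, with diagonal blocks $A_{ij}$ and $F_i$. The last two terms of $\Lambda_L$ are $O_P(L)$.

Both $H_{ii}$ and its inverse are analytic in $|z|\ge1$, and
$$
(zI-A_{ij})^{-1}=(zI-F_j)^{-1}+(zI-F_j)^{-1}G_{ij}H_{ij}C_j(zI-F_j)^{-1}.
$$
Hence $(zI-A_{ij})^{-1}$, $H_{ij}$ and $\Psi$ have the same poles in $|z|\ge1$, with the same orders. In particular, $\rho(A_{ij})\ge1$ implies $H_{ij}\ne H_{ii}$, and so implies visibility.

Under $\mathbf P$ we may write $g=g^\circ+\mathcal O(e_0-e')$. Here $e'\sim N(0,P_j)$ is independent of $\omega$, and $g^\circ=\mathcal Oe'+\mathcal T\omega$ is white. The correction decays exponentially and has amplitude $O_P(1)$. Let $\psi_t$ be the impulse response of $\Psi$.

*Case $\rho<1$.* The ergodic theorem gives $\Lambda_L/L\to Z$ under both laws. The first bound in (b) shows that $Z>0$ and implies the second bound. Claim (c) holds with $\Upsilon_{ij}=1$.

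*Case $\rho>1$.* Up to $o(1)$, the sequence $\psi_t/\varpi_t$ is a nonzero trigonometric sum with at most $n_x$ frequencies. By the Vandermonde determinant, its maximum over $n_x$ consecutive times is bounded below. Hence $\sum_{t<L}\|\psi_t\|^2\asymp\varpi_L^2$, and (4.3) gives $\|v\|=O_P(\varpi_L)$ under $\mathbf P$.

Under $\mathbf Q_j$, some coordinate of $v_{L-1}$ has variance at least $c\varpi_L^2$. Whatever its mean,
$$\mathbf Q_j(|v_{L-1}|\le w)\le Cw/\varpi_L\qquad(w>0).$$
This gives the second bound in (b), and with Lemma 4.1 it gives (d). Then (d) and (4.3) give (c) with $\Upsilon_{ij}=1$.

*Case $\rho=1$.* Now
$$\psi_t=\frac{t^{p-1}}{(p-1)!}\sum_\zeta\zeta^t\Psi_\zeta+o(t^{p-1}),$$
and some $\Psi_\zeta$ is nonzero. We argue as in the theory of unit roots [15]. The processes $L^{-1/2}\sum_{s\le uL}\zeta^{-s}g^\circ_s$ have independent Gaussian increments and converge jointly to the $\mathcal B_\zeta$. Up to an error of norm $o_P(L^p)$,
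$$\Psi[g^\circ]_t=L^{p-1/2}\sum_\zeta\zeta^t\,Y^L_\zeta(t/L),$$
where the $Y^L_\zeta$ converge jointly in law, in the uniform topology, to the continuous processes inside the norm in (3.3). The cross terms in $\|\Psi[g^\circ]\|^2$ average to zero, because they contain $(\zeta\bar\zeta')^t$ with $\zeta\ne\zeta'$. Thus $\frac12L^{-2p}\|\Psi[g^\circ]\|^2$ converges in law to (3.3). That variable is a nonnegative Gaussian quadratic form of infinite rank, so all its negative moments are finite.

For $|X_0|\le\bar x$, both $f$ and $\Psi[g-g^\circ]$ have norm $O_P(L^{p-1/2})$. Also $\phi[1]_t=\phi_*t^p/p!+O(t^{p-1})$. In both subcases it follows that $\Lambda_L/L^m\to Z$ in law. This is (c), with $\Upsilon_{ij}=Z^{-1/m}/\mathbf E Z^{-1/m}$.

It remains to prove the second bound in (b) for arbitrary $X_0$. If $m=2p$, we use Anderson's inequality [16]: translating a centered Gaussian vector cannot increase the probability of a centered ball. The limit just proved then gives the bound.

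If $m=2p+1$, the minimal polynomial of $\bar A$ is $(z-1)^p\chi(z)$ with $\chi(1)\ne0$. The mean $\bar v=\phi[1]+f$ satisfies
$$(\mathfrak q-1)^p\chi(\mathfrak q)\bar v_t=\chi(1)\phi_*$$
for every $X_0$. Multiply by $\vartheta(t/L)$, where $\vartheta\ge0$ is a nonzero smooth function with compact support in $(0,1)$, and sum by parts. This gives $cL\le CL^{1/2-p}\|\bar v\|$, that is, $\|\bar v\|^2\ge cL^m$. Since $\|\Psi[g]\|=O_P(L^p)$, the bound follows. ∎

### 4.2. Proofs of the lower bounds

The next lemma combines a change of measure, as in [7], with a pathwise count. The count replaces the false-alarm constraint, which our problem does not have.

**Lemma 4.4** (No early reaction). *Let mode $i$ be active from time $t_0$, and let $t_1\ge t_0$. For $\nu\in[t_1,t_1+N)$, let $\mathbf P^\nu$ be the law under which the mode changes to $j$ at time $\nu$ and stays there for at least $L$ steps. Let $\mathcal A_\nu$ be the event that*

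1. *$|X_{t_0}|\le\bar x$ and $|X_\nu|\le\bar x$;*
2. *$\hat\sigma_t\ne i$ at fewer than $L$ times in $[t_1,\nu)$, and at some time in $[\nu,\nu+L)$.*

*For each $\delta'>0$ there is $C=C(\bar x,\delta')$ such that, for every rule and every $h$,*
$$
\frac1N\sum_\nu\mathbf P^\nu(\mathcal A_\nu)\le2\delta'+\frac{Ce^hL^2}N+\sup_{|X_0|\le\bar x}\mathbf P(\Lambda_L>h).
$$

*Proof.* On any path, condition 2 holds for at most $L^2$ values of $\nu$. Indeed, it requires $\nu\in(t-L,t]$, where $t$ is one of the first $L$ times from $t_1$ on with $\hat\sigma_t\ne i$. Let $f_\nu$ be the $\mathbf Q_i$-probability of condition 2, given the outputs and random numbers before $\nu$. Then $\mathbf E_{\mathbf Q_i}\sum_\nu f_\nu\le L^2$.

For bounded initial states, Lemma 4.1 gives $\mathbf E_{\mathbf P}f\le\delta'+C\,\mathbf E_{\mathbf Q}f$ for every $f$ with values in $[0,1]$. The first departure from gain $i$ after $\nu$ can be evaluated on the frozen loop, where $d\mathbf Q_j/d\mathbf Q_i=e^{\Lambda_L}$. Under condition 1, therefore,
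$$
\mathbf P^\nu(\mathcal A_\nu\mid\mathcal F_\nu)\le\sup_{|X_0|\le\bar x}\mathbf P(\Lambda_L>h)+\delta'+\min\{1,Ce^hf_\nu\}.
$$
On $\mathcal F_\nu$, the law $\mathbf P^\nu$ agrees with the law under which the mode stays $i$. The average of the last term over $\nu$ is at most $\min\{1,Ce^hN^{-1}\sum_\nu f_\nu\}$. Apply the comparison once more to this function, at time $t_0$ and for mode $i$. ∎

An arbitrary rule might drive the state to large values in order to see transitions more easily. We show that it must pay for this with mismatches.

Put $\iota_t=1$ if $\hat\sigma_t\ne\sigma_t$ or $\sigma_t\ne\sigma_{t-1}$, and $\iota_t=0$ otherwise, with $\sigma_{-1}=\sigma_0$. In the matched loop of mode $j$, the matrix of $X$ is Schur, so it contracts some norm $|\cdot|_j$. For some $c>0$ and some integer $c_1$,
$$
|X_{t+1}|_{\sigma_t}\le e^{c(c_1\iota_t-2)}|X_t|_{\sigma_{t-1}}+C(1+|\omega_t|).
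$$
Define $\eta_0=0$ and $\eta_{t+1}=\max\{0,\eta_t+c_1\iota_t-1\}$. Induction gives
$$
|X_t|\le e^{c\eta_t}\Omega_t,\qquad \#\{t<T:\eta_t>0\}\le c_1\sum_{t<T}\iota_t ,\tag{4.4}
$$
where $\Omega_t=C|x_0|+C\sum_{s<t}e^{-c(t-s)}(1+|\omega_s|)$. This variable has bounded mean and depends on neither the rule nor the signal.

*Proof of the lower bounds in Theorem 3.2.* In cases (i) and (ii) we may assume that $\mathcal E(\pi,\tau)\le\tau^{-1/3}$, since otherwise there is nothing to prove. Fix a cycle of modes and $\delta\in(0,\frac12)$, and put $N=\lfloor\delta\tau\rfloor$. Let the signal follow the cycle. Its switching times are $\nu_1,\nu_2,\dots$, where $\nu_0=0$ and the increments $\nu_s-\nu_{s-1}$ are independent and uniform on $[\tau,\tau+N)$.

Let $N_s$ count the mismatches in $[\nu_{s-1}+\tau,\nu_s+\tau)$. These intervals are disjoint, and every realization of the signal lies in $\Sigma_\tau$. By the reverse Fatou lemma,
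$$
\limsup_{J\to\infty}\frac1J\sum_{s\le J}\mathbf EN_s\le(1+\delta)\,\tau\,\mathcal E(\pi,\tau).\tag{4.5}
$$

Let $N_s'$ count the times in $[\nu_{s-1}+\tau,\nu_s)$ with $\eta_t>0$. By (4.4), the long-run average of $\mathbf EN'_s$ is at most $C\tau^{2/3}$. Up to time $\nu_s$, the process $\eta$ coincides with the process obtained when the $s$-th switch never occurs. Since $\nu_s$ is conditionally uniform,
$$\mathbf P(\eta_{\nu_s}>0,\ N'_s<w)\le w/N$$
for every positive integer $w$. Take $w=\lceil\tau^{5/6}\rceil$ and use Markov's inequality for $N_s'$ and $\Omega_{\nu_s}$. Then $p_s=\mathbf P(|X_{\nu_s}|>\bar x)$ satisfies
$$
\limsup_{J\to\infty}\frac1J\sum_{s\le J}p_s\le C/\bar x+o(1)\qquad(\tau\to\infty).\tag{4.6}
$$

Suppose that the $s$-th switch is $i\to j$, and let $L\le\tau$. If $N_s<L$, then condition 2 of Lemma 4.4 holds with $t_0=\nu_{s-1}$ and $t_1=t_0+\tau$. Conditioning on the earlier switching times gives
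$$
\mathbf P(N_s\ge L)\ge\inf_{|X_0|\le\bar x}\mathbf P(\Lambda_L\le h)-2\delta'-\frac{Ce^hL^2}N-p_{s-1}-p_s.\tag{4.7}
$$

*Case (i).* Take $h=(1-\delta)\log\tau$ and $L=\lceil uT_{ij}(h)\rceil$, so that $e^hL^2/N\to0$. Since $\mathbf E\Upsilon_{ij}=1$, there is a finite grid $0=u_0<u_1<\cdots$, whose positive points are allowed in Lemma 4.3(c), such that
$$\sum_{l\ge1}(u_l-u_{l-1})\mathbf P(\Upsilon_{ij}>u_l)\ge1-\delta .$$
Sum (4.7) over this grid with weights $(u_l-u_{l-1})T_{ij}(h)$ to bound $\mathbf EN_s$ from below. Choose $\delta'$ small and $\bar x$ large, and use (4.6). There are finitely many cycles, so we may use one that attains $\Theta(h)$. For large $\tau$, the left side of (4.5) is then at least $(1-2\delta)\Theta(h)$. Letting $\delta\to0$ proves the bound.

*Case (ii).* Use the two-cycle that contains a transition $i\to j$ which is not visible. Choose $\delta'$ small and $\bar x$ large, then a large constant $h$ by Lemma 4.3(a), and finally $L=\lfloor c\sqrt\tau\rfloor$ with $c$ small. By (4.6) and (4.7), $\mathbf P(N_s\ge L)\ge\frac12$ on average over the switches $i\to j$. Now (4.5) gives $\mathcal E(\pi,\tau)\ge c\tau^{-1/2}$.

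*Case (iii).* Suppose that no gain separates $j$ and $k$. Then $S_j=S_k$, and by (4.2) the sequence $r^k-r^j$ is a fixed element of $\ell^2$, the same for all rules. Consider the laws of the whole sequence $r^j$ under $\sigma\equiv j$ and under $\sigma\equiv k$. They do not depend on the rule. They are equivalent, by Lemma 4.1 and the invariance of white-noise null sets under $\ell^2$ shifts. Their total variation distance is thus $1-c$ for some $c>0$. Since $\hat\sigma_t$ is a function of $(r^j,U)$, its error probabilities under the two signals sum to at least $c$ at every time. ∎

*Proof of Proposition 3.5.* Put $N=\lceil\tau^{a/2}\rceil$ and consider $\sigma\equiv i$. By (4.4), there is $t_1\ge\tau$ such that, with probability $1-o(1)$, the interval $[t_1,t_1+N)$ contains no mismatch and no time with $\eta_t>0$.

Apply Lemma 4.4 with $t_0=0$, a large $\bar x$, a small $\delta'$ and $h=\frac a4\log\tau$. Let $L$ be the largest integer with $\varpi_L^2\le c_2h$. For small $c_2$, Lemma 4.3(d) gives $\mathbf P(\Lambda_L>h)\le\frac1{10}$. Hence there is $\nu$ such that, with $\mathbf P^\nu$-probability at least $\frac12$, we have $|X_\nu|\le\bar x$ and $\hat\sigma=i$ on $[\nu,\nu+L)$.

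Since $\varpi_L^2\asymp h$, Lemma 4.3(d) now gives $|r^i_{\nu+L-1}|^2\ge ch$ with probability at least $\frac14$. The filters (3.1) are stable, so $\sup_t\mathbf E|r^i_t|^2\le C(1+\sup_t\mathbf E|x_t|^2)$. The signal with its only switch at $\nu$ belongs to $\Sigma_\tau$, and the claim follows. ∎

### 4.3. Proof of stability

*Proof of Theorem 3.4(a).* Set $\theta_t=0$ outside waiting phases, and put
$$V_t=|X_t|+\theta_t,\qquad w_t=1+|\omega_t|+|d|+\theta_*+\sqrt{\log\Gamma}.$$
We prove (3.6) for $V_t$.

*Claim.* Suppose that $V_{t_0}\le V_*$, and that $\sigma_t=j$ and $w_t\le V_*\lambda^{t-t_0}$ on $[t_0,t_1)$. Then $V_t\le c_3V_*\lambda^{t-t_0}$ on $[t_0,t_1]$, where $c_3\ge1$ does not depend on $\tau$.

Let a tilde denote division by $V_*\lambda^{t-t_0}$. By (4.1), $|\tilde e_t|$ and $|\tilde r^j_t|$ are at most a constant $c_4\ge1$.

Consider a trial with candidate $i$, from the time $s$ that is the later of its start and $t_0$. At every step that does not end the trial,
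$$|\tilde r^i_t|\le C(1+\tilde V_s).$$
This is clear if $i=j$. In a waiting phase it follows from $|r^i_t|\le\theta_t$. In a testing phase with $i\ne j$ it follows from $e^{\ell^i_t-\ell^j_t}\le R^j_{t+1}<\Gamma$.

We now use output injection, as in [3]:
$$\hat x^i_{t+1}=A_{\hat\sigma_ti}\,\hat x^i_t+G_{\hat\sigma_ti}\,r^i_t+E_id .$$
By (3.4), the scaled state $\hat x^i$ is bounded by $C(1+\tilde V_s)$. The same bound follows in turn for $y=C_i\hat x^i+r^i$, for every $\hat x^k$ by (3.1), and for $x=\hat x^j+e$. The step that ends the trial costs one more constant factor. So, up to and including the start of the next trial,
$$1+\tilde V_t\le C(1+\tilde V_s).\tag{4.8}$$

Since $q$ and $n$ are coprime, any $nq$ consecutive trials include one whose candidate is $j$ and whose index is a multiple of $q$. Suppose that such a trial starts at $s\ge t_0$ and ends at a step before $t_1$. Then $\max_k|\hat x^k_s|<c_4V_*\lambda^{s-t_0}$. Otherwise $\theta_t\ge\max\{\theta_*,|r^j_t|\}$ throughout $[s,t_1)$, and the trial could not end. Since $x=\hat x^j+e$, it follows that $\tilde V_s\le C$.

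Every $t\in[t_0,t_1]$ is reached from $t_0$, or from such a time $s$, by at most $nq+1$ applications of (4.8). This proves the claim.

Choose $\tau_0$ with $c_3^2\lambda^{\tau_0}\le\frac12$. For $\sigma\in\Sigma_{\tau_0}$, a window $[t,t+\tau_0)$ meets at most two intervals of constancy. Apply the claim to each in turn, starting with
$$V_*=\max\Big\{V_t,\ \lambda^{-\tau_0}\max_{t\le s<t+\tau_0}w_s\Big\}.$$
This gives $V_{t+\tau_0}\le V_*/2$, and $V\le c_3^2V_*$ within the window. Iterating from $V_0=|x_0|$ proves (3.6). ∎

### 4.4. Proofs of the upper bounds

*Proof of Theorem 3.4(b).* Let $\tau$ be large and $\sigma\in\Sigma_\tau$. Cut each interval of constancy into *pieces* with lengths in $[\tau,2\tau)$. Finitely many initial pieces do not affect the time average. Fix a later piece $[\nu,\nu^+)$ with mode $j$. All estimates below are uniform over pieces and signals. When bounding events within the piece, we may let mode $j$ continue after $\nu^+$. Call a trial *correct* if its candidate is $j$, and *wrong* otherwise.

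By Section 4.3 and the Gaussian tail bound,
$$
\mathbf EV_t^4\le C\log^2\tau,\qquad\mathbf P\Big(\max_{\nu\le t\le\nu^+}V_t>\log\tau\Big)\le\tau^{-2}.\tag{4.9}
$$

**Step 1: passing from $\mathbf Q_j$ to $\mathbf P$.** Let $\beta=\lceil C\log(2+|X_\nu|)\rceil$, with $C$ so large that $|F_j^\beta e_\nu|\le1$, and put $\nu'=\nu+\beta$. Given $\mathcal F_\nu$, the error $e_{\nu'}$ is Gaussian with bounded mean and covariance. A probability does not decrease when raised to a power in $(0,1)$. Raise the bound of Lemma 4.1 at time $\nu'$ to a small power and integrate. For some $\delta_0\in(0,\frac12]$ and every $\mathcal F_\nu$-measurable $\bar p$, this gives
$$
\mathbf Q_j(\mathcal A\mid\mathcal F_{\nu'})\le\bar p\quad\Longrightarrow\quad\mathbf P(\mathcal A\mid\mathcal F_\nu)\le C\bar p^{\,\delta_0}.\tag{4.10}
$$
These constants do not depend on $\varepsilon$ or $q$. From now on $\mathbf Q_j$ starts at $\nu'$, and the bounds under it hold for every state at that time.

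**Step 2: the number of trials.** Consider a correct trial from its start, under $\mathbf Q_j$. By Chebyshev's inequality, it ends while waiting with probability at most $\sum_t\operatorname{tr}S_j/\theta_t^2\le\frac18$.

In its testing phase the factors $e^{\ell^j_t-\ell^k_t}$ have conditional mean one, so $\mathbf ER^k\le l$ after $l$ steps. The thresholds $16nl^3$ are thus reached with probability at most $\sum_l1/(16l^2)\le\frac18$. By the maximal inequality, $\Gamma$ is reached within $2\tau$ steps with probability at most $2n\tau^{-\varepsilon}$.

The trial therefore ends within the piece with probability at most $\frac12$. Every $n$-th trial is correct, so the number $M$ of trials that end in $[\nu',\nu^+)$ satisfies
$$\mathbf Q_j(M\ge w)\le Ce^{-cw}.\tag{4.11}$$
These constants are also independent of $\varepsilon$ and $q$.

**Step 3: settling in case (i).** There is no probing, so a wrong trial runs a frozen loop. Over any $L$ testing steps, (3.5) gives $R^j\ge\gamma^Le^{\Lambda_L}$. By Lemma 4.3(b), a wrong trial that has made $l$ testing steps survives $L$ more with $\mathbf Q_j$-probability at most
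$$C\min\{(l+L)^{3/2},\ \Gamma^{1/2}\}\,e^{-cL}.\tag{4.12}$$

We show that the last $\lfloor\tau/4\rfloor$ steps of the piece contain no mismatch, except with probability $C\tau^{-c}$. By (4.9), we may assume that $\beta\le\tau/4$ and that each waiting phase occupies at most $C\log\log\tau$ steps of the piece. By (4.10)–(4.12), we may also assume that $M\le\log^2\tau$, and that no wrong trial has more than $\sqrt\tau$ testing steps in $[\nu',\nu^+)$.

Let $\bar R^k$ follow (3.5) with $i=j$, starting from $\bar R^k_{\nu'}=\Gamma$ and never reset. It dominates $R^k$ in every correct trial. At time $\nu+\lceil\tau/2\rceil$ its $\mathbf Q_j$-mean is at most $\gamma^{\tau/4}\Gamma+\tau^{2/3}\le\tau$. Moreover, $\bar R^k_t+\nu^+-t$ is a nonnegative supermartingale up to $\nu^+$. So $\bar R^k$ reaches $\Gamma$ in the rest of the piece with $\mathbf Q_j$-probability at most $C\tau^{-\varepsilon}$. By (4.10) we may exclude this too.

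A correct trial that ends after $\nu+\lceil\tau/2\rceil$ must then have $16nl^3<\Gamma$, so $l\le\sqrt\tau$. Hence the trials that end in this part of the piece occupy at most $C\sqrt\tau\log^2\tau$ of its steps. The remaining trial covers the last $\lfloor\tau/4\rfloor$ steps and is too long to be wrong. This proves the assertion.

Apply the assertion to the preceding piece, whose mode we call $j^-$, and let $\mathcal G$ be the event that its last $\lfloor\tau/4\rfloor$ steps contain no mismatch. On $\mathcal G$, the state has followed a stable matched loop during those steps. Off $\mathcal G$, we use (4.9). We obtain
$$\mathbf P(\mathcal G^c)\le C\tau^{-c},\qquad\mathbf E|X_\nu|^2\le c_5+o(1),\tag{4.13}$$
with $c_5$ independent of $\varepsilon$ and $q$. In particular $\mathbf E\beta^2=O(1)$.

**Step 4: counting mismatches in case (i).** Apart from the first $\beta$ steps, the mismatches of the piece are of three kinds.

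*Wrong trials that begin testing at or after $\nu$.* Let $N_{\rm new}$ count their testing steps in $[\nu',\nu^+)$. By (4.11) and (4.12), $\mathbf Q_j(N_{\rm new}>w^2)\le C\beta^{3/2}e^{-cw}$. Thus (4.10) and (4.13) give $\mathbf EN_{\rm new}=O(1)$.

*A wrong trial that began testing before $\nu$.* Let $N_{\rm old}$ count its steps in the piece, with $N_{\rm old}=0$ if there is no such trial. Let $i$ be its candidate, and put $h=(1+2\varepsilon)\log\tau$. The trial cannot survive a block of $L=O(\log\tau)$ steps on which $\Lambda_L>h$, because $\gamma^Le^h\ge\Gamma$. Apply the second bound of Lemma 4.3(b) to successive blocks after $\nu'$, and then use (4.10). This gives
$$\mathbf E[N_{\rm old}^2\mid\mathcal F_\nu]\le C\big(\beta^2+T_{ij}(h)^2\big).\tag{4.14}$$
The contribution of $\mathcal G^c$ to $\mathbf EN_{\rm old}$ is therefore $o(1)$.

On $\mathcal G$ we have $i=j^-$, so $N_{\rm old}=0$ if $j^-=j$. If $j^-\ne j$, then $X_\nu=O_P(1)$ and Lemma 4.3(c) give
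$$\limsup_{\tau\to\infty}\mathbf P\big(\mathcal G,\ N_{\rm old}>\lceil uT_{j^-j}(h)\rceil\big)\le\mathbf P(\Upsilon_{j^-j}>u)$$
for almost every $u$. By (4.14), these probabilities are at most $C/u^2$, so we may integrate in $u$. With $T_{jj}=0$, we conclude that
$$\mathbf EN_{\rm old}\le T_{j^-j}(h)+o(\bar T(h)).$$

*Waiting steps.* By (4.9), the expected number of these with $\theta_t>\log\tau$ is $o(1)$ per piece. Each waiting phase has at most $C\log\log\tau$ other steps. The expected number of trials per piece is at most $\mathbf E(\beta+M+1)\le C+o(1)$, and only one trial in $q$ waits. Neither of these two constants depends on $q$ or $\varepsilon$. The long-run cost per piece is thus at most $(C/q+o(1))\log\log\tau$.

Finally, the sequence of modes splits into cycles and a path with fewer than $n$ transitions. The sum of $T_{j^-j}(h)$ over $J$ pieces is therefore at most $J\Theta(h)+n\bar T(h)$. Each piece has length at least $\tau$. Since $\Theta(h)\le(1+2\varepsilon)\Theta(\log\tau)$ and $\Theta(\log\tau)\ge c\log\log\tau$, the bound in case (i) follows.

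**Step 5: case (ii).** Put $a=\sqrt\tau$, and consider blocks of $b$ steps that start in $b\mathbb N$. For any two modes, a probe selects a separating gain with probability at least $1/n$. Lemma 4.2 then applies with $\kappa/n$ in place of $\kappa$. Expectations are under $\mathbf Q_j$ unless indicated.

*Probes in correct trials.* Fix $k\ne j$. Let $R_t=R^k_t$ when a correct trial is testing, and $R_t=0$ otherwise. Over a block, $R_{t+b}\le R_tY+Y'$, where $Y=d\mathbf Q_k/d\mathbf Q_j$ on the block and $Y'\ge0$ has conditional mean $b$. Use Jensen's inequality if $R_t<a$, and Lemma 4.2 with $\alpha=R_t/(R_t+a)$ otherwise:
$$
\mathbf E\big[\sqrt{R_{t+b}+a}\ \big|\ \text{past}\big]\le\sqrt{R_t+a}-\frac\kappa n\sqrt a\;\mathbf 1\{R_t\ge a\}+\frac b{2\sqrt a}.
$$
Sum over the blocks and over $k$, and use $R_t\le\Gamma\le\tau^{3/2}$. The expected number of probes in correct trials is at most $C\sqrt\tau$.

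*Length of a wrong trial.* Let $i\ne j$ be its candidate. During testing, put $R=R^j$ and $\Phi_t=(R_t+a)^{-1/2}$. Put $\Phi_t=0$ once the trial has ended. If it survives a block, then $R_{t+b}\ge R'Y$, where $R'=\gamma^b(1+R_t)$ and now $Y=d\mathbf Q_j/d\mathbf Q_i$. Conditionally on the past, and with $\alpha=R'/(R'+a)$,
$$
\mathbf E\Phi_{t+b}\le\frac1{R'}\,\mathbf E_{\mathbf Q_i}\Big[\sqrt{R'Y+a}-\frac a{\sqrt{R'Y+a}}\Big]
\le\frac{\mathbf E_{\mathbf Q_i}\sqrt{1-\alpha+\alpha Y}}{\sqrt{R'+a}}.
$$
The second inequality uses Jensen's inequality and the fact that the last numerator is at most one. There are two kinds of blocks.

- If $R_t<a$, then $R'\ge R_t+\frac12$, so $\Phi$ decreases in mean by at least $ca^{-3/2}$.
- If $R_t\ge a$, a probe occurs, $R'\ge\gamma^bR_t$ and $\alpha\ge\frac13$. So $\Phi$ contracts in mean by the factor $1-\kappa/(2n)$.

While the trial lasts, $(\Gamma+a)^{-1/2}\le\Phi\le a^{-1/2}$. The expected number of blocks of the first kind is thus at most $Ca$. The trial survives $w$ blocks of the second kind with probability at most $C\tau(1-\kappa/(2n))^w$. Its expected number of remaining testing steps is therefore at most $C\sqrt\tau$.

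Together with (4.11), this bounds the expected number of testing mismatches in the rest of the piece by $C\sqrt\tau$, from every time and state. Markov's inequality at successive stopping times shows that their number exceeds $Cw\sqrt\tau$ with $\mathbf Q_j$-probability at most $2^{-w}$, for every positive integer $w$. By (4.10), its mean under $\mathbf P$ is $O(\sqrt\tau)$. By (4.9)–(4.11), the first $\beta$ steps and the waiting steps add $O((\log\log\tau)^2)$ in mean. Dividing by the length of the piece completes the proof. ∎

## 5. Illustrative Examples

Consider two scalar modes with $C_j=D_j=1$ and $W_j=A_j$, so that
$$y_{t+1}=A_{\sigma_t}y_t+B_{\sigma_t}u_t+E_{\sigma_t}d+\omega_{t+1}.$$
Take
$$(A_1,B_1,E_1,K_1)=(0,2,0,0),\qquad(A_2,B_2,E_2,K_2)=(\alpha,-\alpha,1,1).$$
Assumption 2.1 holds, with $F_j=0$, $S_j=1$ and $A_{11}=A_{22}=0$. The mismatched loops are $A_{21}=2$ and $A_{12}=\alpha$. For the transition $1\to2$ we have $\Psi=z/(z-\alpha)$ and $\phi=d/(z-\alpha)$. With $\mathcal B$ a real Brownian motion, Theorem 3.2 gives the following rates.

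| Parameters | Behavior of $\tau\,\mathcal E(\tau)$ |
|---|---|
| $\lvert\alpha\rvert>1$ | $\sim\frac14\big(\frac1{\log2}+\frac1{\log\lvert\alpha\rvert}\big)\log\log\tau$ |
| $\alpha=1$, $d\ne0$ | $\sim\frac12(6/d^2)^{1/3}(\log\tau)^{1/3}$ |
| $\alpha=-1$, or $\alpha=1$ and $d=0$ | $\sim\mathbf E\big[(2\int_0^1\mathcal B(u)^2du)^{-1/2}\big](\log\tau)^{1/2}$ |
| $\lvert\alpha\rvert<1$, $(\alpha,d)\ne(0,0)$ | $\sim\big(\frac{\alpha^2}{1-\alpha^2}+\frac{d^2}{(1-\alpha)^2}\big)^{-1}\log\tau$ |
| $\alpha=d=0$ | $\asymp\sqrt\tau$ |

To obtain every exponent, replace mode 2 by the observer-form realization of
$$y_t=\sum_{l=1}^p\alpha_l(y_{t-l}-u_{t-l})+d+\omega_t,\qquad1-\sum_{l=1}^p\alpha_lz^{-l}=(1-z^{-1})^p,$$
and pad mode 1 with zero states. Then $A_{22}$ is nilpotent and $A_{12}$ has one Jordan block of size $p$ at $1$. This gives $m=2p$ for $d=0$ and $m=2p+1$ for $d\ne0$. Two identical modes give case (iii).

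## 6. Conclusion and Future Directions

Under Assumption 2.1, the optimal misdiagnosis rate of the Gaussian loop (2.1) is decided by which gains separate which modes, and by how fast evidence grows in the mismatched loops. Requiring stability does not worsen its order or, when all transitions are visible, the infimum of its leading constant. When a mismatched loop is exponentially unstable, polynomially small error forces a peak second moment of order at least $\log\tau$, and the proposed rule meets this order.

We have not determined the leading constant in the $\tau^{-1/2}$ case. Our rule also uses the dwell time, the value of the reference, and filters of full order, whereas the filters of [1] can have low order and do not need the reference. Finding the optimal rates under those restrictions is a natural next problem.

## References

[1] J. Dong, A. Sharifi Kolarijani, P. Mohajerin Esfahani, Multimode diagnosis for switched affine systems with noisy measurement, arXiv:2110.11253.

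[2] M. Fu, B. R. Barmish, Adaptive stabilization of linear systems via switching control, IEEE Transactions on Automatic Control 31 (1986) 1097–1103.

[3] A. S. Morse, Supervisory control of families of linear set-point controllers, Part 1: Exact matching, IEEE Transactions on Automatic Control 41 (1996) 1413–1431.

[4] G. Battistelli, On stabilization of switching linear systems, Automatica 49 (2013) 1162–1173.

[5] H. Sun, A. Jadbabaie, Finite-time analysis of supervisory switching control via graph-structured model evaluation, arXiv:2611.36397.

[6] R. Khasminskii, O. Zeitouni, Asymptotic filtering for finite state Markov chains, Stochastic Processes and their Applications 63 (1996) 1–10.

[7] T. L. Lai, Information bounds and quick detection of parameter changes in stochastic systems, IEEE Transactions on Information Theory 44 (1998) 2917–2929.

[8] Y. Liang, A. G. Tartakovsky, V. V. Veeravalli, Quickest change detection with non-stationary post-change observations, arXiv:2110.01581.

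[9] A. Ch. Madhusudanarao, R. Singh, Logarithmic regret via passive change detection in piecewise-stationary self-tuning regulation, arXiv:2610.10250.

[10] A. T. Nguyen, Q. Zhu, Detection–control games under hidden modes: Resilience-induced blindness phenomenon, arXiv:2606.29080.

[11] A. Garivier, E. Moulines, On upper-confidence bound policies for switching bandit problems, in: Algorithmic Learning Theory, 2011, pp. 174–188.

[12] T. Kailath, A. H. Sayed, B. Hassibi, Linear Estimation, Prentice Hall, 2000.

[13] A. N. Shiryaev, On optimum methods in quickest detection problems, Theory of Probability and Its Applications 8 (1963) 22–46.

[14] S. W. Roberts, A comparison of some control chart procedures, Technometrics 8 (1966) 411–430.

[15] N. H. Chan, C. Z. Wei, Limiting distributions of least squares estimates of unstable autoregressive processes, Annals of Statistics 16 (1988) 367–401.

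[16] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proceedings of the American Mathematical Society 6 (1955) 170–176.
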